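# Rewarding Signal: Global Incentives in Decentralized A/B Testing with Fat Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Product teams that are credited with the measured impact of their launches can profit from noisy A/B tests. Kessler (2026) shows that, with normal impacts and a fixed launch threshold, scoring by posterior means gives such a team a marginal incentive to run fewer, more precise tests of more ambitious ideas. We prove that the team's global optimum moves in this direction, without concavity or uniqueness assumptions. The result allows a prior mean of either sign and a simultaneous tightening of the threshold. It holds for normal impacts and for every Student-$t$ distribution with a finite mean. It holds for a nonparametric class of normal scale mixtures whenever the threshold is at least twice the prior mean. Over all normal scale mixtures, the factor of two is the exact boundary for posterior-mean scoring to penalize noise. We also give two distributions for which even the marginal prediction is reversed.

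## 1 Introduction

A firm that changes how it scores A/B tests also changes which tests its teams want to run. A team credited with raw estimates keeps the benefit of lucky draws, and it can obtain more of them by spreading its traffic over many small tests. Crediting posterior means is a natural remedy.

Kessler (2026) gives this remedy a formal basis. In that paper's model, a product team divides a budget between the number of its tests and the ambition of its ideas. At an interior optimum under raw scoring, the owner of the customer experience would gain from a small step toward fewer and more ambitious tests (Proposition 1 there). Under posterior-mean scoring, so would the team (Proposition 4 there).

These results sign a derivative at one point, which does not locate the new optimum when the objective has several peaks. They also assume normal impacts, a nonnegative prior mean, and an unchanged launch threshold. Kessler lists normality and the fixed threshold as limitations. Both matter in practice: Azevedo et al. (2020) find very fat tails in Bing's experiments, and the scoring change that Kessler documents at Amazon came with new launch criteria.

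In this paper, we prove global versions of both results and relax all three assumptions. Our main result compares any optimum under raw scoring with any optimum under posterior-mean scoring. The second has fewer tests, higher precision, and greater ambition, strictly so if the first is interior.

Fat tails are the main difficulty. The posterior mean is then nonlinear, and extra noise can raise the team's reward even when the prior is correct. We show that this cannot happen for any normal scale mixture if the threshold is at least twice the prior mean, and that the factor of two cannot be lowered. For Student-$t$ impacts, a separate argument removes this restriction. We also show that some conditions on the distribution are unavoidable, and that with normal impacts no choice of a constant threshold lets raw scoring outperform posterior-mean scoring.

Our work belongs to the literature on incentives in experimentation. The model is Kessler's, which builds on Ghosh and Taubinsky (2025). Soumalias et al. (2026) align an experimenter who knows the true effects, using sample splitting or a variance penalty. Liu et al. (2026) design launch bonuses and value sharing for an agent deciding whether to run one test. Azevedo et al. (2020) and Sudijono et al. (2025) allocate traffic for a single decision maker. To our knowledge, no earlier work orders a team's global optima across the two scoring rules.

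We borrow several tools. The passage from payoff ratios to optima is a single-crossing argument in the spirit of Milgrom and Shannon (1994). Lemma 3 uses the sign-change method of Karlin (1968). Its first step, that a wider prior raises the posterior mean, is known (Vaeth, 2026, Lemma 1 and Corollary 2). We also use Tweedie's formula (Efron, 2011) and the shrinkage-weight description of scale mixtures (Carvalho et al., 2010).

## 2 Model

We keep the actors and timing of Kessler (2026). The experience owner announces a scoring rule and a launch threshold. The product team then picks a number of tests $N$ and an ambition level $\sigma>0$, and the tests are run.

### 2.1 Environment

True impacts and their estimates satisfy

$$\Delta=\mu+\sigma Z,\qquad \hat\Delta\mid\Delta\sim \text{Normal}(\Delta,t),\qquad t=\tau^2(N),$$

where $\mu\in\mathbb R$ and $\tau^2(\cdot)$ is positive and strictly increasing. We replace normality of $Z$ with two assumptions.

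**Assumption 1 (Normal scale mixture):** $Z=\sqrt U\,\zeta$, where $\zeta$ is standard normal, $U>0$ is independent of $\zeta$, and $E\sqrt U<\infty$.

**Assumption 2 (Ambition shifts mass outward):** The density $g$ of $Z$ is such that $-zg'(z)/g(z)$ is nondecreasing on $(0,\infty)$.

Assumption 2 says that raising $\sigma$ raises $|\Delta-\mu|$ in the likelihood-ratio order. Both assumptions hold for the normal, Laplace, and logistic distributions, and for Student's $t$ with any $n>1$ degrees of freedom (see Andrews and Mallows, 1974, for the mixture representations). The variance may be infinite.

Assumption 2 is equivalent to $\log|Z|$ having a log-concave density. Convolution preserves log-concavity (Prékopa, 1973), so it holds whenever $\log U$ has a log-concave density. This includes gamma-distributed $U$.

Under *raw scoring*, a feature's score is $\hat\Delta$ and the threshold is a constant $\kappa_0$. Under *posterior-mean scoring*, the score is $S=E(\Delta\mid\hat\Delta)$, computed at the team's chosen $(\sigma,t)$, and the threshold is a constant $\kappa_1$. A feature launches when its score exceeds the threshold. Throughout, thresholds are *admissible*:

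$$\kappa_i>\mu\quad\text{and}\quad\kappa_i\ge0 .$$

Kessler's setting is the case of normal $Z$, $\mu\ge0$, and $\kappa_0=\kappa_1$.

### 2.2 Product Team's Problem

The team's expected rewards per test under the two rules are

$$r(\sigma,t)=E\big[\hat\Delta\,1(\hat\Delta>\kappa_0)\big],\qquad m(\sigma,t)=E\big[S\,1(S>\kappa_1)\big].$$

It maximizes $Nr$ or $Nm$ subject to $R(N,\sigma^2)\le\bar R$. The resource function $R$ is continuous and strictly increasing in each argument. The number of tests ranges over any subset of $(0,\infty)$, such as an interval or the positive integers. We call the maximizers *raw optima* and *posterior-mean optima*. Our results apply to all optima that exist.

The *frontier* is the set where $R=\bar R$. A raw optimum $(N_0,\sigma_0)$ is *interior* if the frontier near it is the graph of a differentiable function $N(\sigma)$ and $\tau^2$ is differentiable at $N_0$.

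### 2.3 Experience Owner's Problem

The owner receives the true impact of each launch less a complexity cost $c_X\ge0$. Under raw scoring the owner's payoff is $Ne$, where

$$e(\sigma,t)=E\big[(\Delta-c_X)\,1(\hat\Delta>\kappa_0)\big].$$

Under posterior-mean scoring it is $N\,E[(\Delta-c_X)1(S>\kappa_1)]$.

## 3 Theoretical Results

We state five results, of which Proposition 3 is the main one. All proofs are in Appendix A. The first result concerns the distortion created by raw scoring.

**Proposition 1 (Raw scoring distorts the allocation globally):** Suppose Assumptions 1 and 2 hold. Let $(N_0,\sigma_0)$ be a raw optimum, and let $(N_E,\sigma_E)$ maximize $Ne$ over the feasible set. If this maximum is nonnegative, then $N_E\le N_0$ and $\sigma_E\ge\sigma_0$, strictly so if the raw optimum is interior. At an interior raw optimum, $Ne$ has a strictly positive derivative in $\sigma$ along the frontier, whatever its sign.

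The last sentence contains Kessler's Proposition 1. The rest compares global optima, with no restriction beyond admissibility on $\mu$ or $\kappa_0$.

Raw rewards always increase with noise. We next ask when posterior-mean rewards decrease with it.

**Proposition 2 (When posterior-mean scoring penalizes noise):** Suppose Assumption 1 holds. Then $\partial m/\partial t<0$ at every $(\sigma,t)$ if either

- (a) $\kappa_1\ge2\mu$, or
- (b) $Z$ is normal, or Student-$t$ with $n>1$ degrees of freedom.

Conversely, whenever $\mu<\kappa_1<2\mu$, there is a $Z$ satisfying Assumption 1 for which $\partial m/\partial t>0$ at some $(\sigma,t)$.

Posterior-mean scoring is unbiased for the true impact of launches, but that alone does not make noise unattractive. Each launch earns at least $\kappa_1$, and noise can make the posterior mean more likely to cross the threshold. Conditions (a) and (b) ensure that the loss of information outweighs this effect. Condition (a) is automatic when $\mu\le0$.

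**Proposition 3 (Posterior-mean scoring moves the global optimum):** Suppose Assumptions 1 and 2 hold, together with (a) or (b) of Proposition 2. Let $(N_0,\sigma_0)$ be a raw optimum. Suppose that, at this allocation, the launch probability is no higher under posterior-mean scoring than under raw scoring. This is always so if $\kappa_1\ge\kappa_0$. Then every posterior-mean optimum $(N_1,\sigma_1)$ satisfies

$$N_1\le N_0,\qquad \tau^2(N_1)\le\tau^2(N_0),\qquad \sigma_1\ge\sigma_0 .$$

If the raw optimum is interior, all three inequalities are strict, and $Nm$ has a strictly positive derivative in $\sigma$ along the frontier at $(N_0,\sigma_0)$.

The derivative statement contains Kessler's Proposition 4. The proof shows that the ratio $m/r$ rises with ambition and falls with noise. An allocation with more tests than the raw optimum earns no more raw credit, and it keeps a smaller share of that credit after the switch. It therefore cannot become optimal.

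Because Proposition 3 lets the threshold change, we can also compare the rules when the owner tunes it.

**Proposition 4 (Tuning the threshold does not rescue raw scoring):** Suppose $Z$ is normal. Take any $\kappa_0$ and any raw optimum $(N_0,\sigma_0)$ that gives the owner a nonnegative payoff. Set

$$\kappa_1=\max\Big\{0,\ \mu+\frac{\sigma_0^2}{\sigma_0^2+\tau^2(N_0)}(\kappa_0-\mu)\Big\}.$$

Then every posterior-mean optimum gives the owner at least as much, and strictly more if the raw optimum is interior.

This holds for every complexity cost, including positive costs, where posterior-mean scoring does not align the two objectives.

Our last result shows that the distributional conditions in Proposition 3 cannot be dropped.

**Proposition 5 (The prediction can reverse):** Let $\kappa_0=\kappa_1=\kappa$. In each case below there are smooth $R$ and $\tau^2$ such that the raw optimum is unique and interior, $Nm$ has a strictly negative derivative in $\sigma$ along the frontier there, and every posterior-mean optimum has strictly more tests and strictly less ambition.

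- (i) Any admissible $\kappa\ge2\mu$, with a suitable mixture of two normals for $Z$. Only Assumption 2 fails.
- (ii) $U\sim\text{Gamma}(1/4,1)$, with suitable $0<\mu<\kappa<2\mu$. Assumptions 1 and 2 hold, but (a) and (b) fail.

In case (ii) all moments of $Z$ are finite, while Proposition 3 covers Student-$t$ impacts with infinite variance. Tail weight alone therefore does not decide the direction of the effect.

## 4 Empirical Implications

Kessler (2026) reports that, after the change at Amazon, test volume fell by about 15 percent and standard errors fell by more than 30 percent, while the estimated dispersion of impacts rose. These are large movements, and they followed changes to both the score and the launch criteria. Proposition 3 predicts their direction for this kind of joint change.

Its condition on launch probabilities can be checked with pre-change data alone, by rescoring the old tests under the new rule. We have no access to those data and make no empirical claim.

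## 5 Limitations

Our results leave several questions open. First, impacts are symmetric about $\mu$ and the owner knows their distribution. Second, thresholds are constants, so we do not cover significance thresholds that vary with $\tau$.

Third, for $\mu<\kappa_1<2\mu$ we prove Proposition 3 for normal and Student-$t$ impacts and give a counterexample for another distribution, but we do not characterize all distributions. The factor of two is sharp for Proposition 2. We do not claim that it is sharp for Proposition 3. Finally, we prove Proposition 4 only for normal impacts.

## A Appendix: Proof of Claims

Assumption 1 is maintained throughout. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\phi_v$ be the centered normal density with variance $v$. Put

$$Y=\hat\Delta-\mu,\qquad k_i=\kappa_i-\mu>0,\qquad v=t+\sigma^2U,\qquad w=\sigma^2U/v\in(0,1).$$

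The density of $Y$ is $f(y)=E\phi_v(y)=E\phi_t(y-\sigma Z)$. Write $E_y$ for expectation given $Y=y$, and define

$$W=E_yw,\qquad V=\mathrm{Var}_y\,w,\qquad A=E_y[\sigma^2U],\qquad x=y^2/t,\qquad M(y)=E_y[\Delta-\mu].$$

Primes on functions of $y$ denote derivatives in $y$. Subscripts $\sigma$ and $t$ denote partial derivatives.

The function $f$ is smooth in $(y,\sigma,t)$. We may differentiate tail integrals of $f$ and $yf$ under the integral sign, because

$$\partial_t\phi_v=\tfrac12\phi_v'',\qquad \partial_\sigma\phi_v=\sigma U\phi_v'',\qquad \int(1+|y|)|\phi_v''|\,dy\le C\,(v^{-1}+v^{-1/2}),$$

and $E\sqrt U<\infty$. The last condition also makes $A$ finite.

**Lemma 1 (Shape of the posterior mean):** For $y>0$,

$$M=yW=y+tf'/f,\qquad M'=W+xV,\tag{1}$$

$$(fM')'=\frac{yf}{t}\Big(3V-W(1-W)-x\,E_y\big[(1-w)(w-W)^2\big]\Big).\tag{2}$$

In particular, $0<M<y$ and $yM'\ge M$, and $M$ increases strictly from $0$ to $\infty$.

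*Proof:* Given $U$, the posterior mean of $\Delta-\mu$ is $wy$, so $M=yW$. Since $1/v=(1-w)/t$, we have $f'/f=-y(1-W)/t$.

The posterior of $U$ is its prior reweighted by $v^{-1/2}\exp(wy^2/2t)$. Hence $W'=(y/t)V$ and $V'=(y/t)K$, where $K=E_y(w-W)^3$. This gives (1) and $M''=(y/t)(3V+xK)$. Therefore

$$(fM')'=\frac{yf}{t}\big(3V+xK-(1-W)(W+xV)\big).$$

Equation (2) follows from $(1-W)V-K=E_y[(1-w)(w-W)^2]$. Finally, $W$ is nondecreasing, so $M\ge yW(0)\to\infty$. $\square$

Let $y^*$ solve $M(y^*)=k_1$. Posterior-mean scoring launches exactly when $Y>y^*$, and $y^*>k_1$. For $q>0$, define

$$P(q)=\int_q^\infty f,\qquad H(q)=\int_q^\infty(\mu+M)f=\int_q^\infty(\mu+y)f-tf(q),$$

where the last equality uses (1). Then

$$r=\int_{k_0}^\infty(\mu+y)f,\qquad m=H(y^*),\qquad e=r-tf(k_0)-c_XP(k_0).\tag{3}$$

Admissibility gives $r>0$ and $m>0$.

**Lemma 2 (Derivatives of the team's rewards):** With the right-hand sides evaluated at $y=k_0$,

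$$2r_t=f\cdot\big(1+\kappa_0k_0(1-W)/t\big)>0,\qquad \sigma r_\sigma=f\cdot(A+\kappa_0k_0W)>0.\tag{4}$$

With the right-hand sides evaluated at $y=y^*$,

$$2m_t=\frac{\kappa_1(fM')'-f\,(M')^2}{M'},\qquad \sigma m_\sigma+2t\,m_t=f\cdot\Big(A+\frac{\kappa_1k_1}{M'}\Big)>0.\tag{5}$$

*Proof:* Given $U$, the raw reward is $\mu\Phi(-k_0/\sqrt v)+v\phi_v(k_0)$. Its derivative in $v$ is $\frac12\phi_v(k_0)(1+\kappa_0k_0/v)$. Since $v_t=1$ and $\sigma v_\sigma=2\sigma^2U=2wv$, we obtain (4).

Next, put $h=(\mu+M)f=E[\Delta\,\phi_t(y-\sigma Z)]$. The functions $f$, $h$, and $H$ solve the heat equation $\partial_t=\frac12\partial_y^2$. So does $j=h-\kappa_1f=(M-k_1)f$, which vanishes at $y^*$. Implicit differentiation gives

$$y^*_t=-\frac{j''}{2j'}=-\frac{fM''+2f'M'}{2fM'}.$$

At $y^*$ we have $h=\kappa_1f$ and $h'=fM'+\kappa_1f'$. Substituting into $m_t=-\frac12h'-h\,y_t^*$ gives the first identity in (5).

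Multiplying both $\sigma$ and $\sqrt t$ by $\lambda$ multiplies the centered score $M(Y)$ by $\lambda$. The reward becomes $E[(\mu+\lambda M(Y))1(M(Y)>k_1/\lambda)]$. Differentiating at $\lambda=1$,

$$\sigma m_\sigma+2t\,m_t=\int_{y^*}^\infty Mf+\frac{\kappa_1k_1f(y^*)}{M'(y^*)}.$$

The integral equals $E[wv\,\phi_v(y^*)]=f(y^*)A(y^*)$. $\square$

**Lemma 3 (Ambition raises the share of raw credit that is retained):** Under Assumption 2:

- (i) $\partial_\sigma(e/r)>0$.
- (ii) $y^*$ is nonincreasing in $\sigma$.
- (iii) $\partial_\sigma(m/r)>0$ wherever $y^*\ge k_0$.
- (iv) $m_\sigma>0$ everywhere.

*Proof:* Fix $y>0$. The posterior density of $|\Delta-\mu|$ at $a>0$ is proportional to $g(a/\sigma)e^{-a^2/2t}\cosh(ay/t)$. By Assumption 2, it increases with $\sigma$ in the likelihood-ratio order. Since $M(y)$ is the posterior expectation of the increasing function $a\tanh(ay/t)$, we get $M_\sigma\ge0$. This proves (ii).

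Let $\xi=f_\sigma/f$. By (1), $\xi'=M_\sigma/t\ge0$ on $(0,\infty)$. The function $\xi$ is real analytic on $\mathbb R$, as $f$ and $f_\sigma$ are convolutions of finite signed measures with $\phi_t$ and $\phi_t'$. It is not constant, since $\int\xi f=0$ and $f_\sigma(0)<0$. Hence $\xi$ is strictly increasing on $(0,\infty)$.

Now fix $q\ge k_0$ and $c\ge0$, and put $B=H(q)-cP(q)$. We claim that, holding $q$ fixed,

$$\partial_\sigma(B/r)>0\qquad\text{if } q=k_0\text{ or }B\ge0.\tag{6}$$

Let $\lambda=B/r$. Then $\lambda<1$, because $r-B=\int_{k_0}^q(\mu+y)f+tf(q)+cP(q)>0$. For $y>k_0$, set

$$\omega(y)=(\mu+y-c)\,1(y>q)-\lambda(\mu+y).$$

This function is nonpositive on $(k_0,q]$, and it is affine with positive slope on $(q,\infty)$. So there is a $y_1\ge q$ with $\omega\le0$ on $(k_0,y_1]$ and $\omega>0$ beyond $y_1$. We have

$$0=B-\lambda r=\int_{k_0}^\infty\omega f-tf(q),\qquad B_\sigma-\lambda r_\sigma=\int_{k_0}^\infty\omega\xi f-t\xi(q)f(q).$$

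Subtracting $\xi(y_1)$ times the first equation from the second,

$$B_\sigma-\lambda r_\sigma=\int_{k_0}^\infty\omega\cdot\big(\xi-\xi(y_1)\big)f+t\big(\xi(y_1)-\xi(q)\big)f(q)>0 .$$

This proves (6).

Taking $q=k_0$ and $c=c_X$ gives (i). For (iii), take $q=y^*$ and $c=0$, and note that

$$m_\sigma=H_\sigma(y^*)-\kappa_1f(y^*)\,y^*_\sigma\ge H_\sigma(y^*).$$

For (iv), apply (iii) with $\kappa_0=\kappa_1$. This gives $m_\sigma/m>r_\sigma/r>0$. $\square$

**Lemma 4 (An inequality for Student-$t$ impacts):** If $Z$ is Student-$t$ with $n>1$ degrees of freedom, then $(fM')'<0$ for all $y>0$.

*Proof:* Rescale so that $t=1$. Then $X=\Delta-\mu$ has density $p(a)\propto(s+a^2)^{-(n+1)/2}$ for some $s>0$, and $M'=\mathrm{Var}_y X$.

*Step 1: reduction to $y=0$.* The convolution of $(s+a^2)p(a)$ with $\phi$ is $f\cdot(s+M^2+M')$. The derivative of $(s+a^2)p(a)$ is $-(n-1)a\,p(a)$. Hence

$$\big(f\cdot(s+M^2+M')\big)'=-(n-1)fM .$$

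Write $d=y-M=-f'/f>0$. The last display says that $(fM')'=-f\Psi$, where

$$\Psi=(n-1+2M')M-d\,(s+M^2).$$

Equivalently, $M''=dM'-\Psi$. Using this to differentiate $\Psi$,

$$\Psi'=(n-1+2M')M'-2M\Psi-d'\,(s+M^2).$$

Since $M'd-Md'=yM'-M$, it follows that

$$\Big(\frac\Psi d\Big)'+2M\,\frac\Psi d=\frac{(n-1+2M')(yM'-M)}{d^2}\ge0,$$

where the sign comes from Lemma 1. Thus $(\Psi/d)\exp(2\int_0^yM)$ is nondecreasing. As $y\downarrow0$ it tends to $D/(1-u)$, where

$$u=M'(0)\in(0,1),\qquad D=(n-1)u+2u^2-s(1-u).$$

It remains to prove that $D>0$.

*Step 2: a differential equation in $s$.* Regard $u$ and $D$ as functions of $s$, and use a dot for $d/ds$. Under the posterior at $y=0$, whose density is proportional to $(s+a^2)^{-(n+1)/2}e^{-a^2/2}$, we have $u=E_0X^2$. Integration by parts gives

$$E_0\big[X^2(s+X^2)\big]=s+(2-n)u .$$

The substitution $a=\sqrt s\,z$ gives $2s\dot u=2u-\mathrm{Var}_0(X^2)$. Combining the two,

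$$2s\dot u=nu+u^2-s(1-u)=D+u(1-u).$$

Therefore

$$\begin{aligned}2s\dot D&=(n-1+4u+s)\big(D+u(1-u)\big)-2s(1-u)\\&=(n+1+3u+s)D-(n-1)u-2u^3,\end{aligned}$$

where the second line uses $s(1-u)=(n-1)u+2u^2-D$.

Suppose $D(s_0)\le0$ for some $s_0$. Since $\dot D<0$ wherever $D\le0$, we have $D<0$ on $(s_0,\infty)$. There $\dot D\le D/2$, so $-D$ grows exponentially. This contradicts $D\ge-s$. $\square$

**Lemma 5 (From ratios to optima):** Let $(N_0,\sigma_0)$ be a raw optimum and $t_0=\tau^2(N_0)$. Let $\pi(\sigma,t)$ be a continuously differentiable payoff per test. Let $(N_\pi,\sigma_\pi)$ maximize $N\pi$, with $\pi\ge0$ and $\pi_\sigma>0$ at that point. Suppose that

$$\frac\pi r(\sigma,t)<\frac\pi r(\sigma_0,t_0)\quad\text{whenever }\ \sigma<\sigma_0,\ \ t>t_0,\ \ r(\sigma,t)<r(\sigma_0,t_0).\tag{7}$$

Then $N_\pi\le N_0$ and $\sigma_\pi\ge\sigma_0$. Both inequalities are strict if the raw optimum is interior and $N\pi$ has a nonzero derivative along the frontier there.

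*Proof:* Both optima lie on the frontier, since otherwise $\sigma$ could be raised profitably. On the frontier, $N$ is strictly decreasing in $\sigma$.

Suppose $N_\pi>N_0$. Then $\sigma_\pi<\sigma_0$ and $t_\pi=\tau^2(N_\pi)>t_0$. Raw optimality gives $N_\pi r(\sigma_\pi,t_\pi)\le N_0r(\sigma_0,t_0)$, so $r(\sigma_\pi,t_\pi)<r(\sigma_0,t_0)$. By $\pi(\sigma_\pi,t_\pi)\ge0$ and (7),

$$N_\pi\,\pi(\sigma_\pi,t_\pi)\le N_0\,r(\sigma_0,t_0)\,\frac\pi r(\sigma_\pi,t_\pi)<N_0\,\pi(\sigma_0,t_0),$$

a contradiction. In the interior case the two optima are distinct points of the frontier, so they differ in both coordinates. $\square$

We record one more fact. At an interior raw optimum, let $(1,\eta)$ be the direction in which $(\sigma,t)$ moves along the frontier. Then $\eta\le0$. The first-order condition for $Nr$, together with (4), gives $dN/d\sigma<0$ and hence $r_\sigma+\eta r_t>0$. It also gives, for any $\pi$,

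$$\frac{d(N\pi)}{d\sigma}=Nr\,\big(\partial_\sigma+\eta\,\partial_t\big)\frac\pi r.\tag{8}$$

**Proposition 1 (Raw scoring distorts the allocation globally).**

*Proof:* We first show that

$$e_\sigma r_t-e_tr_\sigma>0.\tag{9}$$

Write $k=k_0$, $P=P(k)$, and $G=tf(k)$, and evaluate posterior quantities at $y=k$. By (3), the left side of (9) equals

$$(G_tr_\sigma-G_\sigma r_t)+c_X(P_tr_\sigma-P_\sigma r_t).$$

Differentiating $P=E\Phi(-k/\sqrt v)$ gives $2P_t=fk(1-W)/t$ and $\sigma P_\sigma=fkW$. By (4),

$$2\sigma(P_tr_\sigma-P_\sigma r_t)=f^2k\Big(\frac{A(1-W)}t-W\Big)\ge0 .$$

The inequality is Jensen's: $A(1-W)/t=E_k[v-t]\,E_k[1/v]\ge1-tE_k[1/v]=W$.

Differentiating $G=tE\phi_v(k)$ gives

$$2G_t=f\cdot\big(1+W+xE_k(1-w)^2\big),\qquad \sigma G_\sigma=f\cdot\big(k^2E_k[w(1-w)]-tW\big).$$

Put $\beta=k(1-W)>0$. Since $E_k(1-w)^2\ge(1-W)^2$ and $E_k[w(1-w)]\le W(1-W)$, we have $G_t>\beta P_t$ and $G_\sigma<\beta P_\sigma$. Hence

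$$G_tr_\sigma-G_\sigma r_t>\beta(P_tr_\sigma-P_\sigma r_t)\ge0,$$

which proves (9).

We now verify (7) for $\pi=e$. Take $(\bar\sigma,\bar t)$ with $\bar\sigma<\sigma_0$, $\bar t>t_0$, and $r(\bar\sigma,\bar t)<r(\sigma_0,t_0)$. For each $t\in[t_0,\bar t]$,

$$r(\bar\sigma,t)\le r(\bar\sigma,\bar t)<r(\sigma_0,t).$$

So there is a unique $\sigma(t)\in[\bar\sigma,\sigma_0)$ with $r(\sigma(t),t)=r(\bar\sigma,\bar t)$, and its derivative is $-r_t/r_\sigma$. As $t$ falls from $\bar t$ to $t_0$ along this curve, $r$ is constant and $e$ rises strictly, by (9). Raising $\sigma$ from $\sigma(t_0)$ to $\sigma_0$ then raises $e/r$ further, by Lemma 3(i). This proves (7).

Lemma 3(i) also gives $e_\sigma>0$ wherever $e\ge0$. So Lemma 5 applies.

At an interior raw optimum, write

$$(1,\eta)=\frac{-\eta}{r_\sigma}\,(r_t,-r_\sigma)+\frac{r_\sigma+\eta r_t}{r_\sigma}\,(1,0).$$

The first coefficient is nonnegative and the second is positive. The ratio $e/r$ has a positive derivative in both directions, by (9) and Lemma 3(i). Equation (8) gives the derivative claim, and Lemma 5 gives strictness. $\square$

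**Proposition 2 (When posterior-mean scoring penalizes noise).**

*Proof:* By (5), $m_t<0$ exactly when $\kappa_1(fM')'<f(M')^2$ at $y^*$. This holds whenever $(fM')'\le0$ there, which settles case (b). Indeed, for normal $Z$, $M'$ is constant and $f$ is decreasing on $(0,\infty)$. For Student-$t$ impacts, Lemma 4 applies.

For case (a), note that $V<W(1-W)$ because $0<w<1$. Hence $3V-W(1-W)<2V$. At $y^*$ we have $k_1=yW$, so (1) and (2) give

$$\frac{k_1(fM')'}{f}<2xVW\le\tfrac12(W+xV)^2=\tfrac12(M')^2 .$$

The condition $\kappa_1\ge2\mu$ is the same as $\kappa_1\le2k_1$. So if $(fM')'>0$, then $\kappa_1(fM')'\le2k_1(fM')'<f(M')^2$.

For the converse, suppose $\kappa_1/k_1>2$. Fix $\epsilon,q\in(0,1/2)$, and put $\bar W=(1-q)\epsilon+q(1-\epsilon)$, $\sqrt t=k_1/\bar W$, and $\sigma=1$. Let $U$ take the two values for which $w=\epsilon$ and $w=1-\epsilon$. Choose their prior probabilities so that the second has posterior probability $q$ at $Y=\sqrt t$.

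Then $M(\sqrt t)=k_1$, so $y^*=\sqrt t$ and $x=1$. As $\epsilon\to0$,

$$W\to q,\qquad V\to q(1-q),\qquad E_{y^*}[(1-w)(w-W)^2]\to q^2(1-q).$$

By (1) and (2),

$$\frac{k_1(fM')'}{f(M')^2}\longrightarrow\frac{q^2(1-q)(2-q)}{q^2(2-q)^2}=\frac{1-q}{2-q}.$$

For small $q$ this exceeds $k_1/\kappa_1$. Then $m_t>0$ for small $\epsilon$. $\square$

**Proposition 3 (Posterior-mean scoring moves the global optimum).**

*Proof:* The condition on launch probabilities says that $y^*(\sigma_0,t_0)\ge k_0$. It holds when $\kappa_1\ge\kappa_0$, because $y^*>k_1$. By Lemma 3(ii), $y^*(\sigma,t_0)\ge k_0$ for all $\sigma\le\sigma_0$. By Lemma 3(iii), $\partial_\sigma(m/r)>0$ at all these points.

Proposition 2 and (4) give $m_t<0<r_t$, so $\partial_t(m/r)<0$ everywhere. Thus, for $\sigma<\sigma_0$ and $t>t_0$,

$$\frac mr(\sigma,t)<\frac mr(\sigma,t_0)<\frac mr(\sigma_0,t_0).$$

This is (7) for $\pi=m$. Since $m>0$, and $m_\sigma>0$ by Lemma 3(iv), Lemma 5 gives $N_1\le N_0$ and $\sigma_1\ge\sigma_0$. The claim about precision follows because $\tau^2$ is strictly increasing.

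At an interior raw optimum, (8) and $\eta\le0$ give $d(Nm)/d\sigma>0$. Lemma 5 then gives strictness. $\square$

**Proposition 4 (Tuning the threshold does not rescue raw scoring).**

*Proof:* The stated $\kappa_1$ is admissible. At $(N_0,\sigma_0)$, the two rules launch the same features, except that posterior-mean scoring may reject some with $S\le0$. At that allocation the owner therefore does at least as well under posterior-mean scoring. The hypotheses of Proposition 3 also hold.

Under posterior-mean scoring, the owner's payoff at any allocation is

$$Nm\cdot\big(1-c_X/\bar S\big),\qquad \bar S=E(S\mid S>\kappa_1)>0 .$$

Here $S$ is normal with mean $\mu$ and standard deviation $\rho=\sigma^2/\sqrt{\sigma^2+t}$. With $z=k_1/\rho$,

$$\bar S=\kappa_1+\rho\,E(\zeta-z\mid\zeta>z).$$

The normal mean residual life is decreasing in $z$, so $\bar S$ is strictly increasing in $\rho$.

Moving from $(N_0,\sigma_0)$ to a posterior-mean optimum weakly raises $Nm$. By Proposition 3, it also weakly raises $\rho$. The factor $1-c_X/\bar S$ starts nonnegative, so the owner's payoff weakly rises.

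In the interior case, $Nm$ and $\rho$ rise strictly. The factor is then positive at the new optimum, and the owner gains strictly. $\square$

**Proposition 5 (The prediction can reverse).**

*Proof:* Write $k=\kappa-\mu$. In both cases $m_\sigma>0$ everywhere. In case (i) this follows from Proposition 2(a) and the second identity in (5). In case (ii) it follows from Lemma 3(iv). So all optima lie on the frontier.

*Step 1: a criterion for reversal.* Suppose that at some point there is a direction in which $\sigma$ rises, $t$ falls, $r$ rises, and $m/r$ falls, all with nonzero derivatives. Choose a short segment $(\sigma(\theta),t(\theta))$, $\theta\in[-1,1]$, on which these signs persist. Define

$$N(\theta)=\frac{1-\epsilon\theta^2}{r(\sigma(\theta),t(\theta))},$$

with $\epsilon>0$ small enough that $dN/d\theta<0$. Let $N$ range over the resulting interval, and set

$$\tau^2(N(\theta))=t(\theta),\qquad R(N(\theta),\sigma^2)=\sigma^2/\sigma(\theta)^2,\qquad \bar R=1 .$$

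These functions are smooth and strictly increasing.

On the frontier, $Nr=1-\epsilon\theta^2$, which is maximized only at $\theta=0$. In contrast, $Nm=(1-\epsilon\theta^2)\,m/r$ has a negative derivative on $[0,1]$. Every posterior-mean optimum therefore has $\theta<0$, as required.

Such a direction exists if $\partial_\sigma(m/r)<0$, by perturbing $(1,0)$. It also exists if $m_\sigma r_t-m_tr_\sigma<0$, by perturbing $(r_t,-r_\sigma)$.

*Step 2: case (i).* Let $U=p^{-2}$ with probability $p$, and $U=1$ otherwise. Put $F(a)=\mu\Phi(-k/a)+a\phi(k/a)$ and $\nu=\sqrt{\sigma^2+t}$.

Fix $(\sigma,t)$ and let $p\to0$. Then $M(y)\to y\sigma^2/\nu^2$ for each $y$, so $y^*\to k\nu^2/\sigma^2$. Using $r=EF(\sqrt v)$ and $m=E[\mu\Phi(-y^*/\sqrt v)+\sigma^2U\phi_v(y^*)]$, we obtain

$$1-\frac mr\longrightarrow\frac{F(\nu)-F(\sigma^2/\nu)}{F(\nu)+\sigma\phi(0)} .$$

Since $\nu-\sigma^2/\nu=t/\nu$, this limit divided by $t$ converges, as $t\to0$, to

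$$J(\sigma)=\frac{\phi(k/\sigma)\,(1+\kappa k/\sigma^2)}{\sigma\big(F(\sigma)+\sigma\phi(0)\big)} .$$

The function $J$ is positive and tends to zero as $\sigma\to0$. Pick $\sigma_a<\sigma_b$ with $J(\sigma_a)<J(\sigma_b)$. Taking first $t$ and then $p$ small, $m/r$ is strictly smaller at $\sigma_b$ than at $\sigma_a$. So $\partial_\sigma(m/r)<0$ at some point between them, and Step 1 applies.

*Step 3: case (ii).* Set $t=1$, $\kappa=4/k$, and $\mu=\kappa-k$. For small $k$ we have $0<\mu<\kappa<2\mu$. Let $W_0,V_0,A_0$ be the values of $W,V,A$ at $y=0$.

Fix $\sigma$ and let $k\to0$. Then $y^*/k\to1/W_0$. By (2), (4), and (5),

$$\frac{2r_t}{f(0)}\to1+4(1-W_0),\qquad \frac{2m_t}{f(0)}\to\frac{4\big(3V_0-W_0(1-W_0)\big)}{W_0^2}-W_0,$$

$$\frac{\sigma r_\sigma+2r_t}{f(0)}\to A_0+5,\qquad \frac{\sigma m_\sigma+2m_t}{f(0)}\to A_0+\frac4{W_0}.$$

Given $Y=0$, the variable $\sigma^2U$ has density proportional to $a^{-3/4}(1+a)^{-1/2}e^{-a/\sigma^2}$. As $\sigma\to\infty$, monotone convergence shows that $A_0\to\infty$ and that $w$ converges in law to $\text{Beta}(1/4,1/4)$. Hence $W_0\to1/2$ and $V_0\to1/6$. The limits in the first line above therefore tend to $3$ and $7/2$.

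Finally,

$$\sigma(m_\sigma r_t-m_tr_\sigma)=(\sigma m_\sigma+2m_t)\,r_t-(\sigma r_\sigma+2r_t)\,m_t .$$

Multiply by $2/(A_0f(0)^2)$, then let $k\to0$ and afterwards $\sigma\to\infty$. The right side tends to $3-7/2<0$. So $m_\sigma r_t-m_tr_\sigma<0$ for some large $\sigma$ and small $k$, and Step 1 applies. $\square$
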